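# Non-asymptotic confidence intervals for worst-case quantiles with independent inputs: the optimal exponent for χ² balls, and regular Fisher–Rao balls in high dimension

Claude

*Autonomous unpublished manuscript*

**Résumé.** Les entrées indépendantes d'un code de calcul sont perturbées simultanément dans une boule de rayon fixé. Nous construisons des intervalles de confiance non asymptotiques simultanés pour les pires quantiles de la sortie. Pour une boule du χ², une précision $\varepsilon$ sur l'ordre du quantile coûte $\varepsilon^{-4-o(1)}$ appels au code, quel que soit le nombre $d$ d'entrées. L'exposant 4 est optimal dès que deux entrées sont continues. Pour une boule de Fisher–Rao dans des familles uniformément régulières, $\varepsilon^{-4-o(1)}\log(2d)$ appels suffisent. Le post-traitement est de coût exponentiel.

**Mots-clés.** Analyse de robustesse, estimation de quantile, échantillonnage préférentiel, vitesse minimax.

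**Abstract.** The $d$ independent inputs of a computer code are perturbed simultaneously, within a ball of fixed radius. We build non-asymptotic confidence intervals for the worst-case quantiles of the output, valid for all orders at once and for every measurable code. When the ball bounds the sum of the marginal χ² divergences, accuracy $\varepsilon$ on the order of the quantile costs $\varepsilon^{-4-o(1)}$ runs, whatever $d$. The exponent 4 is optimal as soon as two inputs are continuous, even for one quantile and sequential designs. For a Fisher–Rao ball in a product of uniformly regular parametric families, $\varepsilon^{-4-o(1)}\log(2d)$ runs suffice, whereas reweighting an iid nominal sample can require order $d$ runs. Only runs of the code are counted: the post-processing takes exponential time.

**Keywords.** Robustness analysis, quantile estimation, importance sampling, minimax rate.

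## 1 Introduction

A safety study often reports a quantile of $Y=G(X)$, where $G$ is an expensive computer code and the inputs $X_1,\dots,X_d$ are independent. Their law $\mu_0$ is itself uncertain. Robustness analysis [3, 8, 11] therefore replaces $\mu_0$ by nearby laws $\mu$ and looks for the largest resulting quantile. The perturbed quantiles are estimated by importance sampling (IS) from one sample of $\mu_0$, usually with one input perturbed at a time.

Ketema et al. [9] give non-asymptotic confidence intervals for the quantiles of a given $\mu$. They point to parametric families of targets as an application, and ask how much is lost by covering all orders at once. Recent weighted Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities [15] also concern one target. This paper treats the quantity that such tools are ultimately meant to certify: the worst quantile when all inputs are perturbed together. For χ² balls we determine the exponent of the number of runs required. It is 4 for two continuous inputs, and it does not increase with $d$.

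Independence makes the problem non-convex. Ghosh and Lam [4] approach it by discretization and local optimization. In Gaussian space, De, Mossel and Neeman [1] estimate the best correlation with smooth low-dimensional functions, with a query bound that is free of $d$ but exponential in a power of $1/\varepsilon$. The exponent 4 is known for non-adaptive estimation of the eigenvalues of a bounded matrix [17] and of Max-Cut [7], and [7] gives an adaptive lower bound with exponent 3. Those problems involve functions of two variables. Here the difficulty is to keep the exponent 4 with arbitrarily many variables, interactions of every order, and a constraint on each marginal.

Section 2 defines the worst-case quantiles. Section 3 shows why an iid sample is insufficient. Section 4 states the main results, which are proved in Sections 5 to 7. Section 8 discusses their limitations.

## 2 Worst-case quantiles

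Let $\mu_0=\pi_1\otimes\dots\otimes\pi_d$ be a known product of laws on Euclidean spaces. The code $G$ is an unknown measurable real function, and a *run* evaluates it at one point. Fix $r>0$. We consider two sets $\mathcal P$ of perturbed laws.

**Case A (χ² ball).** With $\chi^2(\nu|\pi)=\int(d\nu/d\pi-1)^2d\pi$,
$$\mathcal P=\Big\{\nu_1\otimes\dots\otimes\nu_d:\ \nu_j\ll\pi_j,\ \sum_j\chi^2(\nu_j|\pi_j)\le r^2\Big\}.$$

**Case B (parametric ball).** Each $\pi_j$ belongs to a known family $\nu_{j,\theta}=\ell_{j,\theta}\pi_j$, with $\theta\in\mathbb R^p$ and $|\theta|\le r$, and
$$\mathcal P=\Big\{\nu_{1,\theta_1}\otimes\dots\otimes\nu_{d,\theta_d}:\ \sum_j|\theta_j|^2\le r^2\Big\}.$$
We assume that there are scores $s_j$ and a constant $B$ such that, for all $j,\theta,\theta'$,
$$\|\ell_{j,\theta}-\ell_{j,\theta'}\|_2\le B|\theta-\theta'|,\qquad \|\ell_{j,\theta}-1-\theta\cdot s_j\|_2\le B|\theta|^2,\qquad \pi_j\big(e^{|s_j|/B}\big)\le2, \tag{1}$$
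where the norms are those of $L^2(\pi_j)$.

When $\theta$ is the initial velocity of a Fisher geodesic from $\pi_j$, the set $\mathcal P$ is the Fisher–Rao ball of the product model. Condition (1) holds for Gaussian location families. By smoothness, it also holds for an exponential family with bounded sufficient statistics whose ball of radius $r$ is compact. This includes Gaussians truncated to a bounded interval, as in [8], under the same compactness condition. The constant $B$ is the largest of the marginal constants.

Let $F_\mu$ be the cumulative distribution function of $G(X)$ for $X\sim\mu$, and $q_\alpha(\mu)$ its quantile. Set
$$\underline F(t):=\inf_{\mu\in\mathcal P}F_\mu(t),\qquad \bar q_\alpha:=\inf\{t\mid\underline F(t)\ge\alpha\}=\sup_{\mu\in\mathcal P}q_\alpha(\mu).$$

## 3 Importance sampling from an iid sample

In Case A with $d=1$, an event of nominal probability $P$ has worst-case probability $\min\{1,P+r\sqrt{P(1-P)}\}$. An iid sample of size $N$ estimates this at rate $N^{-1/2}$. With several inputs the situation changes.

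**Proposition 1.** *Let $d\ge2$. There is $\varepsilon_0(r)>0$ such that no estimator based on $N$ iid runs from $\mu_0$ is within $\varepsilon_0(r)$ of $\underline F(0)$ with probability $3/4$ for every code, in either of these situations:*

*(a) Case A, with $\pi_1,\pi_2$ atomless and $N$ arbitrary;*

*(b) Case B, with $\nu_{j,\theta}=\mathcal N(\theta,1)$ and $N\le d/30$.*

We use a standard bound. Let $U,V$ be independent random vectors whose Laplace transforms are at most $e^{|t|^2/2}$. Let $M$ be a matrix with singular values $\sigma_i$ and Frobenius norm $\|M\|_F<1$. Replacing $U$, then $V$, by standard Gaussian vectors gives
$$\mathbb E e^{U^\top MV}\le\prod_i(1-\sigma_i^2)^{-1/2}\le(1-\|M\|_F^2)^{-1/2}. \tag{2}$$

*Proof.* For codes with values $\pm1$, we have $\underline F(0)=(1-\sup_{\mathcal P}\mu(G))/2$. It suffices to find two random codes whose suprema are separated and whose data are at total variation distance at most $0.05+o(1)$.

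(a) Cut each of the first two inputs into $n$ equiprobable cells, and let $n\to\infty$. A code constant on the product cells is a matrix. If a matrix $M$ has independent centered entries in $[-1,1]$, then $\mathbb E\|M\|_{\rm op}^4\le\mathbb E\operatorname{tr}(MM^\top)^2\le2n^3$. Hence
$$\sup_{\mu\in\mathcal P}|\mu(M)|\le(1+r^2)\|M\|_{\rm op}/n\to0\quad\text{in probability}. \tag{3}$$
The first code has independent uniform signs as entries. The second is $G_{ij}=u_iv_j$, with independent uniform signs $u_i,v_j$ whose averages are $\bar u,\bar v$. The marginal densities
$$1+\rho(u_i-\bar u),\qquad1+\rho(v_j-\bar v),\qquad\rho=\min(r,1)/2, \tag{4}$$
define a law in $\mathcal P$ with $\mu(G)\to\rho^2$. With probability tending to one, the runs fall in distinct rows. Both codes then return independent uniform signs.

(b) The first code has independent uniform signs on $n'\to\infty$ equiprobable cells of the first input. Each $\mu(G)$ has variance $O(1/n')$ and $\{\ell_{1,\theta}\}$ is compact in $L^2$, so the supremum tends to zero. In the limit, the outputs are independent signs.

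The second code is $\operatorname{sign}(u\cdot x')\operatorname{sign}(v\cdot x'')$, where $x',x''$ are disjoint groups of $n=\lfloor d/2\rfloor$ inputs and $u,v$ are uniform unit vectors. The shift $r(u,v)/\sqrt2$ gives it a positive mean depending only on $r$.

The likelihood ratio of its data with respect to independent signs has second moment $\mathbb E(1+WW')^N$. Here $W,W'$ are independent copies of $\frac2\pi\arcsin(u\cdot u')$, and $u'$ is an independent copy of $u$. Since $W$ is symmetric and $|W|\le|u\cdot u'|$, we have $\mathbb Ee^{tW}\le e^{t^2/(2n)}$. By (2), the second moment is at most $(1-N^2/n^2)^{-1/2}<1.01$. The total variation distance is thus at most $0.05$. ∎

## 4 Non-asymptotic confidence intervals for worst-case quantiles

A design is called *fixed* if all its points are drawn before any output is seen. The points may be dependent.

**Theorem 1.** *For every $\eta>0$ there is a constant $C$, depending only on $(r,\eta)$ in Case A and on $(r,p,B,\eta)$ in Case B, with the following property. For all $d$ and all $\varepsilon,\delta\in(0,1)$, there is a fixed design of size*
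$$N\le C\varepsilon^{-4-\eta}\log(2/\delta)\ \text{ in Case A},\qquad N\le C\varepsilon^{-4-\eta}\log(2d)\log(2/\delta)\ \text{ in Case B},$$
*and a non-decreasing estimator $\widehat F$ such that, for every code,*
$$\mathbb P\Big(\sup_{t\in\mathbb R}|\widehat F(t)-\underline F(t)|\le\varepsilon\Big)\ge1-\delta .$$
*On this event the generalized inverse $\widehat q$ of $\widehat F$ satisfies, for all $\alpha\in(0,1)$,*
$$\widehat q_{\alpha-\varepsilon}\le\bar q_\alpha\le\widehat q_{\alpha+\varepsilon}\qquad\text{and}\qquad\bar q_{\alpha-\varepsilon}\le\widehat q_\alpha\le\bar q_{\alpha+\varepsilon}. \tag{5}$$

The first pair of inequalities is the confidence interval, whose endpoints may be infinite. The second pair controls its length.

**Theorem 2.** *In Case A, let $d\ge2$, let $\pi_1,\pi_2$ be atomless, and fix $\alpha\in(0,1)$. There is $c=c(r,\alpha)>0$ such that the following holds for $\varepsilon\le c$. If a procedure, possibly sequential and randomized, uses at most $N$ runs and returns $\widehat q$ with $\mathbb P(\bar q_{\alpha-\varepsilon}\le\widehat q\le\bar q_{\alpha+\varepsilon})\ge3/4$ for every code, then*
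$$N\ge c\,\varepsilon^{-4}/\log^2(1/\varepsilon).$$

Under the assumptions of Theorem 2, the best accuracy on the order of the quantile is therefore $N^{-1/4+o(1)}$, uniformly in $d$. Covering all orders at once does not change the exponent.

The proof of Theorem 1 has two ingredients.

(i) The probability of an event is determined, up to $\varepsilon^{1-o(1)}$, by $\varepsilon^{-2}$ random *linear* measurements of the perturbation. These are obtained by recombining the coordinates of sampled points.

(ii) The set of attainable measurements can be learned in about $\varepsilon^{-4}$ runs, because the linearized problem can be solved at the Monte Carlo rate, up to logarithms.

We borrow exhaustive search on a small sample from [6], random grouping of coordinates from [2], extraction of first-order effects by resampling from [13], and multilevel Monte Carlo from [5]. Ingredient (i) is related to the sampled gradients of [1] and the product-form estimators of [10].

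**Notation.** From now on $\varepsilon$ is small enough in terms of $r,p,B$. Constants depend only on these parameters, and $\widetilde O$ hides powers of $\log(1/\varepsilon)$. All designs in Sections 5 and 6 are fixed, and separate steps use independent draws.

Write the marginal densities of $\mu\in\mathcal P$ as $1+a_j$, and let $K$ be the set of resulting $a=(a_j)$. Put
$$\bar a(x)=\sum_ja_j(x_j),\qquad a_S=\prod_{j\in S}a_j,\qquad L_a=\prod_j(1+a_j)=\sum_Sa_S .$$
Then $\|a\|:=\|\bar a\|_2\le R$, where $R=r$ in Case A and $R=Br$ in Case B. The $a_S$ are orthogonal in $L^2(\mu_0)$, and
$$\sum_{|S|=n}\|a_S\|_2^2\le\|a\|^{2n}/n!. \tag{6}$$
The Hoeffding decomposition of a function is written $f=\sum_Sf_S$.

Let $m=\lceil\varepsilon^{-2}\rceil$ and give $\mathbb R^m$ the norm $|y|_m^2=m^{-1}\sum_ky_k^2$. Let $\mathcal N$ be an $\varepsilon$-net of its unit ball, with $\log|\mathcal N|=\widetilde O(\varepsilon^{-2})$. We use two standard facts.

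**(M)** Suppose one design estimates each of $M$ quantities within a given tolerance with probability $3/4$. Then the medians over $O(\log(2M/\delta))$ independent copies are all within tolerance with probability $1-\delta$. In particular, $M$ means of variables with second moments at most $V$ are estimated within $\tau\le\sqrt V$ from $O(V\tau^{-2}\log(2M/\delta))$ draws.

**(N)** Two convex sets in a ball of radius $O(1)$ whose support functions differ by at most $\tau$ on $\mathcal N$ are at Hausdorff distance at most $\tau+O(\varepsilon)$. To estimate such a set, or a single vector, it therefore suffices to estimate its support function on $\mathcal N$ and return any consistent candidate.

A *call* to a function $\varphi$ at $x$ returns an independent variable with mean $\varphi(x)$ and second moment at most 1. Given $\varphi_1,\dots,\varphi_m$ and a signed measure $\xi$, write
$$\mathcal T\xi=\Big(\int\varphi_k\,d\xi\Big)_{k\le m}.$$
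For a function $u$, write $\mathcal Tu=\mathcal T(u\mu_0)$. Ingredient (ii) is the following statement, proved in Section 6.

**Proposition 2.** *Consider Case A with $d\le\lceil\varepsilon^{-3}\rceil$, or Case B. With probability $0.99$, the set $E=\{\mathcal T\bar a:a\in K\}$ can be estimated within Hausdorff distance $\widetilde O(\varepsilon)$. The design is fixed and has $\widetilde O(\varepsilon^{-4})$ calls in Case A, and $\widetilde O(\varepsilon^{-4})\log(2d)$ calls in Case B.*

## 5 From linear measurements to quantiles

Fix a function $f$ with values in $[0,1]$. Put $h(a)=\mu_0(fL_a)$ and $\Phi=\sup_Kh$. For $f=\mathbf 1_{G>t}$ we have $\Phi=1-\underline F(t)$.

### 5.1 Grouping the inputs

**Lemma 1.** *In Case A, assign the inputs independently and uniformly to $d^*$ blocks. Let $\Phi^*$ be the value of $\Phi$ when each block is treated as one input. Then $\mathbb E|\Phi^*-\Phi|=O(1/\sqrt{d^*})$.*

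*Proof.* Let $b=(b_g)$ be feasible for the blocks, and set $a_j=\mathbb E[b_g\mid X_j]$ for $j$ in block $g$. Then $a_j\ge-1$, and $\|a\|\le\|b\|$ by Bessel's inequality, so $a\in K$.

Let $n(S)$ be the number of blocks met by $S$. When $n(S)=|S|$ we have $(L_b)_S=a_S$. Moreover,
$$\sum_S2^{n(S)}\|(L_b)_S\|_2^2=\prod_g(1+2\|b_g\|_2^2)\le e^{2r^2},$$
and the same upper bound holds for $L_a$. Cauchy–Schwarz gives
$$\Phi^*\le\Phi+2e^{r^2}\Big(\sum_{S:\,n(S)<|S|}2^{-n(S)}\|f_S\|_2^2\Big)^{1/2}.$$
Reveal the blocks of the elements of $S$ in order. The first collision occurs at element $i+1$ with probability at most $i/d^*$, and then $n(S)\ge i$. The sum in parentheses thus has mean at most $\sum_i2^{-i}i/d^*=2/d^*$.

Conversely, fix $a\in K$ and let $1+b_g$ be the product of the $1+a_j$ over block $g$. Then $L_b=L_a$ and $\|b\|^2=\|a\|^2+Z\le e^{r^2}$. Here $Z$ is the sum of $\|a_S\|_2^2$ over the sets with $|S|\ge2$ that lie in one block. By (6), $\mathbb EZ\le e^{r^2}/d^*$.

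The perturbation $\lambda b$ with $\lambda=r/\sqrt{r^2+Z}$ is feasible. By (6),
$$|\mu_0(fL_b)-\mu_0(fL_{\lambda b})|\le(1-\lambda)\sum_nn\|b\|^n/\sqrt{n!}=O(Z).$$
Hence $\mathbb E(h(a)-\Phi^*)_+=O(1/d^*)$. Let $h(a)$ tend to $\Phi$. ∎

Take $d^*=\lceil\varepsilon^{-3}\rceil$. Grouping changes $\Phi$ by at most $\varepsilon$ with probability $1-o(1)$, so Proposition 2 is now available in both cases.

### 5.2 Recombining sampled points

A *recombination* of $x^1,\dots,x^n$ takes each coordinate from one of these $n$ points, independently and uniformly. Let $\kappa_n(x^1,\dots,x^n)\in[0,1]$ be the mean of $f$ at a recombination. This kernel is symmetric, and one run evaluates it without bias. We claim that
$$\frac{n^n}{n!}\int\kappa_n\,d(\bar a\mu_0)^{\otimes n}=\sum_{|S|=n}\mu_0(fa_S). \tag{7}$$

Expand $\prod_l\bar a(x^l)$ into terms $\prod_la_{j_l}(x^l_{j_l})$. The $a_j$ are centered, so a term contributes only when coordinate $j_l$ is taken from $x^l$ for every $l$. This forces the $j_l$ to be distinct and has probability $n^{-n}$. Given this event, the term contributes $\mu_0(fa_S)$ with $S=\{j_1,\dots,j_n\}$. Each $S$ occurs $n!$ times, which proves (7).

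Let $n_0\ge1$ be minimal with $\sum_{n>n_0}R^{2n}/n!\le\varepsilon^2$. Then $n_0=o(\log(1/\varepsilon))$, so $C^{n_0}=\varepsilon^{-o(1)}$ for every constant $C$. Define
$$H(\xi)=\mu_0(f)+\sum_{n=1}^{n_0}\frac{n^n}{n!}\int\kappa_n\,d\xi^{\otimes n}.$$
By (6) and (7),
$$|H(\bar a\mu_0)-h(a)|\le\varepsilon\qquad\text{for all }a\in K. \tag{8}$$

Draw $X^1,\dots,X^m$ iid from $\mu_0$, and set
$$\beta=\frac12\mu_0+\frac1{2m}\sum_i\delta_{X^i},\qquad\xi_b=\frac1m\sum_ib_i\delta_{X^i}\quad(b\in\mathbb R^m).$$
Let $\mathcal B$ be the set of signed measures whose density has norm at most $15R$ in $L^2(\beta)$. The densities of $\bar a\mu_0$ and $\xi_b$ have norms at most $\sqrt2\|a\|$ and $\sqrt2|b|_m$. Thus $\mathcal B$ contains both the true perturbations and the weighted samples with $|b|_m\le10R$.

Draw a random function $\varphi=\kappa_n(\cdot,z^2,\dots,z^n)$, with $n$ uniform on $\{1,\dots,n_0\}$ and the $z^l$ iid from $\beta$. Let $\varphi_1,\dots,\varphi_m$ be conditionally independent copies. They define $\mathcal T$, and a call to $\varphi_k$ costs one run.

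**Lemma 2.** *With probability $0.99$, all $\xi,\xi'\in\mathcal B$ satisfy*
$$|H(\xi)-H(\xi')|\le\varepsilon^{-o(1)}\big(|\mathcal T\xi-\mathcal T\xi'|_m+\varepsilon\big). \tag{9}$$

*Proof.* Condition on the $X^i$, and let $u$ be the density of $\xi-\xi'$. Replace $\xi$ by $\xi'$ one factor at a time. Symmetry of $\kappa_n$ and Cauchy–Schwarz give
$$\Big|\int\kappa_n\,d\xi^{\otimes n}-\int\kappa_n\,d\xi'^{\otimes n}\Big|\le n(15R)^{n-1}\big(n_0\,\mathbb E\langle\varphi,u\rangle_{L^2(\beta)}^2\big)^{1/2}.$$
For iid vectors in the unit ball of a separable Hilbert space, [16, Lemma 3.6] gives, with probability $0.99$ and for all $u$ simultaneously,
$$\mathbb E\langle\varphi,u\rangle^2\le\frac2m\sum_k\langle\varphi_k,u\rangle^2+\frac{9\log(100m)}m\|u\|^2.$$
Multiply the first bound by $n^n/n!\le e^n$ and sum over $n\le n_0$. ∎

### 5.3 Proof of Theorem 1

*The estimator of $\Phi$.* Let $\widehat E$ be given by Proposition 2. For every $b\in10R\mathcal N$ we estimate $H(\xi_b)$ and $\mathcal T\xi_b$.

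- For the term of degree $n$ in $H(\xi_b)$, draw uniform indices $i_1,\dots,i_n$. Evaluate $f$ at a recombination of the corresponding points and multiply by $(n^n/n!)\prod_lb_{i_l}$. This is unbiased, with second moment at most $(10eR)^{2n}=\varepsilon^{-o(1)}$. The constant term is a plain mean.
- For $\langle y,\mathcal T\xi_b\rangle_m$ with $y\in\mathcal N$, draw uniform $i,k$. Multiply a call to $\varphi_k$ at $X^i$ by $y_kb_i$. This is unbiased, with second moment $O(1)$.

The runs do not depend on $b$ or $y$. By (M) and (N), $\varepsilon^{-4-o(1)}$ runs give estimates $\widehat H_b$ and $\widehat{\mathcal T}_b$ that are all accurate to $O(\varepsilon)$, with probability $0.99$. For a sufficiently large tolerance $\tau=\widetilde O(\varepsilon)$, set
$$\widehat\Phi=\max\big\{\widehat H_b:\ b\in10R\mathcal N,\ \operatorname{dist}(\widehat{\mathcal T}_b,\widehat E)\le\tau\big\},$$
with $\widehat\Phi=0$ if no $b$ qualifies.

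*Upper bound.* If $b$ qualifies, some $a\in K$ satisfies $|\mathcal T\xi_b-\mathcal T\bar a|_m=\widetilde O(\varepsilon)$. By (8) and (9), $\widehat H_b\le h(a)+\varepsilon^{1-o(1)}$. Thus $\widehat\Phi\le\Phi+\varepsilon^{1-o(1)}$.

*Lower bound.* Before drawing the $X^i$, fix $a\in K$ with $h(a)\ge\Phi-\varepsilon$. Put $b_i^*=\bar a(X^i)$. By Markov's inequality, $|b^*|_m\le10R$ with probability $0.99$.

Coordinate $k$ of $\mathcal T\xi_{b^*}-\mathcal T\bar a$ is the average over $i$ of
$$\bar a(X^i)\varphi_k(X^i)-\mu_0(\bar a\varphi_k).$$
The function $\varphi_k$ involves fewer than $n_0$ of the $X^i$, whose indices are chosen independently of the sample. Each corresponding term has $L^2$ norm at most $2R$. Conditionally on these indices and on the points defining $\varphi_k$, the other terms are independent and centered, with variance at most $R^2$. The coordinate therefore has $L^2$ norm at most
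$$R/\sqrt m+2Rn_0/m\le2R\varepsilon .$$
Hence $|\mathcal T\xi_{b^*}-\mathcal T\bar a|_m\le20R\varepsilon$ with probability $0.99$.

The map $b\mapsto\mathcal T\xi_b$ is 1-Lipschitz, so the net point nearest to $b^*$ qualifies. By (8) and (9), $\widehat\Phi\ge\Phi-\varepsilon^{1-o(1)}$.

The total failure probability is less than $1/4$. After renaming the accuracy, we have an estimator within $\varepsilon/2$ of $\Phi$ with probability $3/4$. It uses $\varepsilon^{-4-o(1)}$ runs, times $\log(2d)$ in Case B, and its design does not depend on $f$.

*Uniformity in $t$.* As in [9], we use monotonicity to pass from finitely many thresholds to all of them. Since $\|L_a\|_2^2\le e^{R^2}$, for $t'\le t$ we have
$$0\le\underline F(t)-\underline F(t')\le e^{R^2/2}\big(F_{\mu_0}(t)-F_{\mu_0}(t')\big)^{1/2}.$$
Add $n_1=O(\varepsilon^{-4}\log(2/\delta))$ iid runs from $\mu_0$. By the DKW inequality [12], their empirical distribution function has uniform error at most $x$ with probability $1-2e^{-2n_1x^2}$.

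Let $t^-$ be the largest of these outputs not exceeding $t$, or $-\infty$ if there is none. The empirical distribution function is equal at $t^-$ and $t$. So, with probability $1-\delta/2$, we have $\underline F(t)-\underline F(t^-)\le\varepsilon/2$ for all $t$.

By (M), $O(\log(2n_1/\delta))$ copies of the previous design estimate $\underline F$ within $\varepsilon/2$ at all $n_1$ outputs, with probability $1-\delta/2$. Let $\widehat F(t)$ be the maximum of zero and the estimates at outputs not exceeding $t$. Then $\sup|\widehat F-\underline F|\le\varepsilon$, and inversion gives (5). ∎

## 6 Estimation procedure for the linear problem

### 6.1 Two tools

Let $\varphi$ be accessible by calls, so that $|\varphi|\le1$. Denote its main effects by $g_j=\varphi_{\{j\}}$, and put $g_0=\sum_{j\ge1}g_j$.

**Lemma 3.** *There are functions $v_0,\dots,v_d$ with $\|v_j-g_j\|_2\le\varepsilon^4$ and the following property. At every $x$, two calls give an unbiased estimator of $(v_0(x),\dots,v_d(x))$ whose coordinates have second moments at most $A^2$, where $A=O(\log^2(1/\varepsilon))$.*

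*Proof.* Let $q=\lceil5\log_2(1/\varepsilon)\rceil$ and $I=[1/(8q^2),1/2]$. For a polynomial $Q$ of degree at most $q$, Markov's polynomial inequality gives $\max_{[0,1/2]}|Q'|\le4q^2\max_{[0,1/2]}|Q|$. It follows that $\max_{[0,1/2]}|Q|\le2\max_I|Q|$.

By Hahn–Banach there are signed measures $\omega,\omega'$ on $I$, with total variations at most $2$ and $8q^2$, such that $\int Q\,d\omega=Q(0)$ and $\int Q\,d\omega'=Q'(0)$ for all such $Q$.

Draw independent Bernoulli($\rho$) variables $e_j$. Form $x^\rho$ by keeping $x_j$ if $e_j=1$ and resampling it from $\pi_j$ otherwise. Then
$$\mathbb E\varphi(x^\rho)=\sum_S\rho^{|S|}\varphi_S(x),\qquad\mathbb E\Big[\frac{e_j-\rho}{\rho(1-\rho)}\varphi(x^\rho)\Big]=\sum_{S\ni j}\rho^{|S|-1}\varphi_S(x).$$
Define $v_0$ by integrating the first expression against $\omega'$, and $v_j$ by integrating the second against $\omega$. The main effects get coefficient 1. All other coefficients have modulus at most $8q^22^{-q}\le\varepsilon^4$, and orthogonality gives the $L^2$ bound.

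Drawing $\rho$ from the normalized $|\omega'|$ and $|\omega|$ gives unbiased estimators with weights of modulus at most $16q^2$. ∎

**Lemma 4.** *Let $v$ consist of at most $\varepsilon^{-4}$ of the functions of Lemma 3. Let $\Gamma(x,w)$ be a known function, bounded at $w=0$ and $\log^2(1/\varepsilon)$-Lipschitz in $w$ for the sup norm. Put $Z=\Gamma(X,v(X))$ with $X\sim\mu_0$. A fixed design of $\widetilde O(\varepsilon^{-2})$ calls, not depending on $\Gamma$, estimates $\mathbb EZ$ and $\|Z\|_2$ within $\varepsilon$, with probability $1-\varepsilon^{10}$.*

*Proof.* Let $\tau_l=A2^{-l}\log^2(1/\varepsilon)$, and let $l_1$ be the first level with $\tau_{l_1}\le\varepsilon/10$. Put $\widehat v^0=0$, which is within $A$ of $v$. For $l\ge1$, fact (M) gives from $\widetilde O(4^l)$ calls an estimate satisfying $\|\widehat v^l(x)-v(x)\|_\infty\le A2^{-l}$, except with probability $\varepsilon^4$.

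For the analysis, replace a failed estimate by $v(x)$. Only $\widetilde O(\varepsilon^{-2})$ estimates will be formed, so this changes the outcome with probability $o(1)$.

Set $Z_l=\Gamma(X,\widehat v^l(X))$ and $U_l=(|Z_l|-\tau_l)_+$. Then $|Z_l-Z|\le\tau_l$ and $0\le|Z|-U_l\le2\tau_l$. Therefore
$$|Z_l-Z_{l-1}|\le3\tau_l,\qquad|U_l^2-U_{l-1}^2|\le8\tau_l|Z| .$$
The expectations at level 0 need no calls. At each level $1\le l\le l_1$, average the two differences over $\lceil C_1l_1\tau_l^2/\varepsilon^2\rceil$ independent draws, and sum over levels. The cost is $\widetilde O(\varepsilon^{-2})$.

The resulting estimator of $\mathbb EZ$ has bias at most $\varepsilon/10$ and variance at most $9\varepsilon^2/C_1$. The estimator $\widehat Q$ of $\mathbb EZ^2$ has bias at most $0.4\,\varepsilon\|Z\|_2$ and variance at most $64\varepsilon^2\|Z\|_2^2/C_1$.

For a large constant $C_1$, with probability $0.9$ their errors are at most $\varepsilon$ and $\varepsilon\|Z\|_2$. The latter bound implies $|\widehat Q_+^{1/2}-\|Z\|_2|\le\varepsilon$. Conclude by (M). ∎

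For $y\in\mathcal N$, put $\varphi_y=m^{-1}\sum_ky_k\varphi_k$. A call to $\varphi_y$ is obtained by drawing $k$ uniformly and multiplying a call to $\varphi_k$ by $y_k$. The same underlying call serves every $y$.

### 6.2 Proof of Proposition 2 in Case A

The set $E$ is convex. Its support function at $y$ is
$$\sigma=\sup_{a\in K}\sum_j\pi_j(g_ja_j),$$
where the $g_j$ are the main effects of $\varphi_y$. By (M) and (N), it suffices to estimate $\sigma$ within $\widetilde O(\varepsilon)$, with probability $3/4$, from $\widetilde O(\varepsilon^{-2})$ calls.

*Duality.* For $\lambda>0$, let $t_j\in[-\lambda,2]$ solve $\pi_j\big((g_j-t_j)_+\big)=\lambda$. Set
$$a_j^\lambda=(g_j-t_j)_+/\lambda-1,\qquad W_j=(t_j-g_j)_+,\qquad W=\sum_jW_j.$$
Then $\lambda a_j^\lambda=g_j+W_j-\pi_j(W_j)$. Define
$$M(\lambda)=\mu_0(W),\qquad D(\lambda)=\lambda\|a^\lambda\|=\|g_0+W-M(\lambda)\|_2.$$
Every $a\in K$ is centered and satisfies $a_j\ge-1$. Hence
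$$\sum_j\pi_j(g_ja_j)=\lambda\langle a^\lambda,a\rangle-\sum_j\pi_j(W_ja_j)\le rD+M .$$
For $a=a^\lambda$ the left side equals $D^2/\lambda+M$, since $a_j^\lambda=-1$ wherever $W_j>0$.

Call $\lambda$ *admissible* if $D(\lambda)\le r\lambda$. In that case $a^\lambda\in K$, so
$$0\le M(\lambda)+rD(\lambda)-\sigma\le r\big(r\lambda-D(\lambda)\big). \tag{10}$$
We also have $D(\lambda)^2=\sum_j\operatorname{Var}\max(g_j,t_j)$, and $t_j$ decreases with $\lambda$. A contraction cannot increase variance, so $D$ is non-decreasing and $D\le\|g_0\|_2\le1$.

We now estimate $M$ and $D$ at every admissible positive multiple $\lambda$ of $\varepsilon$ up to $1/r+1$.

*The thresholds.* The density $1+a_j^\lambda$ has mean 1 and second moment at most $1+r^2$. The Paley–Zygmund inequality gives
$$\pi_j(g_j>t_j+\lambda/2)\ge c_0:=\frac1{4(1+r^2)}.$$
Let $\phi_j(t)=\pi_j\big((g_j-t)_+\big)$. Since $\lambda\ge\varepsilon$, the inequality $|t-t_j|>\varepsilon/2$ implies $|\phi_j(t)-\lambda|\ge c_0\varepsilon/2$.

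Apply Lemma 4 to $\Gamma=(20/c_0)(w_j-t)_+$, for all $j$ and all $t$ in a grid of $[-1/r-1,2]$ of mesh $c_0\varepsilon/10$. By a union bound, these $O(\varepsilon^{-4})$ values $\phi_j(t)$ are all estimated within $c_0\varepsilon/10$, with probability $1-o(1)$.

Let $\widehat t_j$ be the grid point whose estimate is closest to $\lambda$. Then $|\phi_j(\widehat t_j)-\lambda|\le3c_0\varepsilon/10$, so $|\widehat t_j-t_j|\le\varepsilon/2$.

*Few constraints are active at a typical point.* Let $L=\lceil\log(1/\varepsilon)\rceil$ and
$$\Gamma_t(w)=\max_{J\subset\{1,\dots,d\},\ |J|\le L}\ \sum_{j\in J}(t_j-w_j).$$
This function is $L$-Lipschitz in both $t$ and $w$ for the sup norm. We have $0\le\Gamma_t(g)\le W\le4d$, and $\Gamma_t(g)=W$ unless more than $L$ of the events $\{g_j<t_j\}$ occur.

These events are independent. On the $j$th one $a_j^\lambda=-1$, so their probabilities sum to at most $r^2$. The probability that more than $L$ occur is thus at most $r^{2L}/L!$. Using $d\le\lceil\varepsilon^{-3}\rceil$,
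$$\|\Gamma_{\widehat t}(v)-W\|_2\le L\varepsilon/2+L\sqrt d\,\varepsilon^4+4d\,(r^{2L}/L!)^{1/2}\le L\varepsilon .$$
A fresh application of Lemma 4 to $\Gamma_{\widehat t}(w)$ gives $\widehat M$. Another, to $w_0+\Gamma_{\widehat t}(w)-\widehat M$, gives $\widehat D$. With probability $1-o(1)$, both errors are at most $\tau:=5L\varepsilon$ for all the admissible $\lambda$ considered. The same three designs serve every $\lambda$.

*Choice of $\lambda$.* Start at the first multiple of $\varepsilon$ not below $1/r$, which is admissible. Decrease $\lambda$ by $\varepsilon$ as long as $r\lambda-\widehat D(\lambda)>\tau+r\varepsilon$.

When this test holds, $D(\lambda)<r(\lambda-\varepsilon)$. The next value is then positive, and it is admissible because $D$ is non-decreasing. The search therefore stops at an admissible $\lambda$ with $r\lambda-D(\lambda)\le2\tau+r\varepsilon$. By (10), $\widehat M+r\widehat D$ is within $\widetilde O(\varepsilon)$ of $\sigma$. ∎

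### 6.3 Proof of Proposition 2 in Case B

Now $E$ need not be convex. We treat the influential inputs explicitly and show that the others contribute an ellipsoid.

*Influential inputs.* Let $I_j=m^{-1}\sum_k\|(\varphi_k)_{\{j\}}\|_2^2$. Then $\sum_jI_j\le1$, and every centered function $u$ of $x_j$ satisfies
$$|\mathcal Tu|_m\le\sqrt{I_j}\,\|u\|_2. \tag{11}$$
Draw $k$ uniformly and $X\sim\mu_0$. Multiply, coordinate by coordinate, two independent copies of the estimator of Lemma 3 for $\varphi_k$ at $X$. Coordinate $j$ has mean $I_j+O(\varepsilon^4)$ and second moment at most $A^4$.

By (M), $\widetilde O(\varepsilon^{-4})\log(2d)$ calls estimate every $I_j$ within $\varepsilon^2$. Let $J$ be the set of inputs whose estimate exceeds $2\varepsilon^2$. Then $|J|\le\varepsilon^{-2}$, and $I_j\le3\varepsilon^2$ outside $J$.

*Linearization.* By (1), the scores are centered. Truncating and recentering them gives centered $\tilde s_j$ with $\||s_j-\tilde s_j|\|_2\le\varepsilon$ and $\sqrt p\,|\tilde s_j|\le T$, where $T=O(\log(1/\varepsilon))$. By (1), (11) and the bound $|\mathcal Tu|_m\le\|u\|_2$,
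$$\Big|\mathcal T\sum_{j\notin J}(\ell_{j,\theta_j}-1-\theta_j\cdot\tilde s_j)\Big|_m\le\sqrt3\,Br^2\varepsilon+r\varepsilon \tag{12}$$
whenever $\sum_j|\theta_j|^2\le r^2$.

Let $\Theta$ be the lattice of mesh $\varepsilon^2/\sqrt p$ in the ball of radius $r$ of $\mathbb R^{p|J|}$. Then $\log|\Theta|=\widetilde O(\varepsilon^{-2})$. Rounding coordinates toward zero maps the ball into $\Theta$, moves points by at most $\varepsilon$, and does not increase norms. Put
$$u_\theta=\sum_{j\in J}(\ell_{j,\theta_j}-1),\qquad E_0=\Big\{\mathcal T\sum_{j\notin J}\theta_j\cdot\tilde s_j:\ \sum_{j\notin J}|\theta_j|^2\le1\Big\}.$$
By (1) and (12), $E$ is within Hausdorff distance $O(\varepsilon)$ of
$$\bigcup_{\theta\in\Theta}\Big(\mathcal Tu_\theta+\sqrt{r^2-|\theta|^2}\,E_0\Big). \tag{13}$$

*The centers.* Draw $k$ uniformly and $X\sim\mu_0$. A call to $\varphi_k$ at $X$, multiplied by $y_ku(X)$, estimates $\mu_0(\varphi_yu)$ with second moment at most $\|u\|_2^2$. Apply (M) to all $y\in\mathcal N$ and to the functions $u=u_\theta$ and $u=\sum_{j\in J}\theta_j\cdot\tilde s_j$, for $\theta\in\Theta$. This takes $\widetilde O(\varepsilon^{-4})$ calls.

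By (N), we obtain every $\mathcal Tu_\theta$ within $O(\varepsilon)$. Write $\gamma_j=\mu_0(\varphi_y\tilde s_j)$. The same argument with the net $\Theta$ gives, for every $y$, a vector $\widehat\gamma_J$ within Euclidean distance $O(\varepsilon)$ of $\gamma_J=(\gamma_j)_{j\in J}$.

*The ellipsoid.* The support function of $E_0$ at $y$ is $|\gamma_{J^c}|$. For $\zeta\in(\{-1,1\}^p)^d$, define
$$\psi(\zeta)=\int\varphi_y\prod_j\big(1+\zeta_j\cdot\tilde s_j/T\big)\,d\mu_0 .$$
The product is a probability density, so one call to $\varphi_y$ gives a call to $\psi$. Under the uniform law of $\zeta$, the main effects of $\psi$ are $\zeta_j\cdot\gamma_j/T$.

Apply Lemmas 3 and 4 to $\psi$, using only the function $v_0$ and
$$\Gamma(\zeta,w_0)=Tw_0-\sum_{j\in J}\zeta_j\cdot\widehat\gamma_j .$$
The $L^2$ norm being estimated is
$$\big(|\gamma_{J^c}|^2+|\gamma_J-\widehat\gamma_J|^2\big)^{1/2}+O(T\varepsilon^4)=|\gamma_{J^c}|+O(\varepsilon).$$
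By (M) and (N), $\widetilde O(\varepsilon^{-4})$ calls estimate $E_0$ within $O(\varepsilon)$.

Substitute these estimates in (13), taking each failure probability below $1/300$. The set $J$ affects only the post-processing, so the design is fixed. ∎

## 7 Lower bound for sequential designs

We prove Theorem 2. Use the $n\times n$ cells and the constant $\rho$ of Section 3, with $n\to\infty$. Set
$$\kappa=\tfrac12\min(\alpha,1-\alpha),\qquad P=1-\alpha-2\varepsilon,\qquad\gamma=4\varepsilon/(\kappa\rho^2).$$

*Reduction to a test.* Under $\mathbb P_0$, let the $Y_{ij}$ be independent uniform signs. Under $\mathbb P_1$, draw uniform sign vectors $u,v$, then independent signs $Y_{ij}$ with means $\gamma u_iv_j$. Given $Y$, let the $G_{ij}$ be independent Bernoulli($P+\kappa Y_{ij}$) variables.

Under $\mathbb P_0$, (3) gives $\sup_{\mathcal P}\mu(G)\to P$, so $\bar q_{\alpha+\varepsilon}=0$ with probability tending to one. Under $\mathbb P_1$, the densities (4) give $\mu(G)\to P+4\varepsilon$, so $\bar q_{\alpha-\varepsilon}=1$ with probability tending to one. The procedure thus separates the two models with advantage $1/2-o(1)$.

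We may reveal $Y$ in each visited cell, fix the internal randomness, and assume that exactly $N$ distinct cells are visited. Put $q=\lceil\log_2N\rceil+10$ and $b=4q\gamma^2$. We show that $b^2N\le1/100$ makes the advantage at most $0.05$.

*The likelihood ratio.* View the cell $e_t$ visited at time $t$ as a pair of indices of $z=(u,v)$, and let $Y_t$ be its sign. For a set $S$ of indices, write $z_S=\prod_{i\in S}z_i$ and define
$$\Lambda_t(S)=\mathbb E_z\Big[z_S\prod_{l\le t}(1+\gamma Y_lz_{e_l})\Big],\qquad V_t(S)=\mathbb E_z\Big[z_S\prod_{l\le t}(1+bz_{e_l})\Big].$$
The likelihood ratio of the observations is $\Lambda_N(\emptyset)$. Both families start from $\mathbf 1_{S=\emptyset}$. With $S'=S\triangle e_t$,
$$\Lambda_t(S)=\Lambda_{t-1}(S)+\gamma Y_t\Lambda_{t-1}(S'),\qquad V_t(S)=V_{t-1}(S)+bV_{t-1}(S').$$
So $V_t(S)$ is non-negative and is known before $Y_t$ is seen. Also, $V_t(S)=0$ implies $\Lambda_t(S)=0$. Set $x_t(S)=|\Lambda_t(S)|/\sqrt{V_t(S)}$, with $0/0=0$.

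Bonami's two-point inequality [14, Chapter 10] states that $\mathbb E|x+Yx'|^q\le(x^2+(q-1)x'^2)^{q/2}$ for a uniform sign $Y$ and $q\ge2$. Our choice of $b$ gives
$$\Lambda_{t-1}(S)^2+q\gamma^2\Lambda_{t-1}(S')^2\le V_t(S)\max\{x_{t-1}(S),\,x_{t-1}(S')/2\}^2 .$$
Therefore
$$\mathbb E_0\big[x_t(S)^q\mid Y_1,\dots,Y_{t-1}\big]\le x_{t-1}(S)^q+2^{-q}x_{t-1}(S')^q .$$
The map $S\mapsto S'$ is a bijection. Summing over $S$ and iterating,
$$\mathbb E_0\sum_Sx_N(S)^q\le(1+2^{-q})^N\le e^{1/1024}.$$

*Conclusion.* For every realization of the visited cells, let $M$ be their indicator matrix. By (2),
$$V_N(\emptyset)\le\mathbb E_ze^{b\,u^\top Mv}\le(1-b^2N)^{-1/2}.$$
If $b^2N\le1/100$, the last two bounds give $\mathbb E_0\Lambda_N(\emptyset)^2<1.01$. The total variation distance is then at most $0.05$, a contradiction.

Hence $1600\,q^2\gamma^4N>1$. Either $N>\varepsilon^{-4}$ or $q=O(\log(1/\varepsilon))$, and the theorem follows in both cases. ∎

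## 8 Limitations

The results concern the number of runs. The estimator searches nets of size $\exp(\widetilde O(m))$, and the constants, which we have not evaluated, grow quickly with $r$. It is not an algorithm for industrial budgets. It also needs a dedicated design, although Proposition 1 shows that an existing iid sample cannot replace one in general.

In Case A the upper and lower bounds differ by a factor $\varepsilon^{-o(1)}$. In Case B we do not prove that the exponent 4 or the factor $\log(2d)$ is necessary. The lower bounds use irregular codes, and smoothness may allow faster rates.

Finally, the accuracy is additive in the order of the quantile, so (5) gives finite intervals only when $\varepsilon$ is small compared with $\alpha$ and $1-\alpha$. The best dependence on $\alpha$ for extreme quantiles remains open.
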